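# Hidden Discounts in Pay-Per-Bid Auctions

Claude

*Autonomous unpublished manuscript*

### How Much Bayesian Bidders Can Lose

**Abstract.** Byers, Mitzenmacher and Zervas showed that a pay-per-bid auctioneer profits heavily from players with fixed, mistaken beliefs, such as players who overlook that their rivals have cheaper bids. They asked what happens when players learn. We determine the worst case for risk-neutral Bayesian players whose common prior gives the true situation probability $\delta$.

Suppose bid fees lie in $[b/r,b]$ and each player has at most $d-1$ discounted rivals. Under every information structure and in every equilibrium, a fixed-price auction with net prize $V$ earns an expected profit of at most $Vx$ in the true situation, where
$$\frac{d(r-1)e^{x/d}-r(d-1)e^{x/r}}{r-d}=\frac1\delta$$
(with a limit taken when $r=d$). For all $d\ge3$ and $1<r<\infty$, we construct sequential equilibria that stay within a bounded number of bid fees of this ceiling as $V$ grows. Both results extend to ascending-price auctions, the construction under a divisibility assumption. For rare events, hidden discounts thus multiply the fixed-price ceiling $V\ln(1/\delta)$ by asymptotically $\min(d,r)$.

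## 1 Introduction

In a pay-per-bid auction, the format popularized by Swoopo, every bid costs a fee and restarts a clock. The last bidder may buy the item. In the standard symmetric equilibrium, the expected revenue from a sale equals the item's value, yet Swoopo appeared to earn far more.

Byers, Mitzenmacher and Zervas [4] proposed information asymmetry as an explanation. If $n$ players all believe that there are $n'<n$ players, a 100%-off auction with value $v$ and fee $b$ has expected revenue $b(v/b)^{(n-1)/(n'-1)}$. If two or more players pay a lower fee $a$ without the others' knowledge, the auction lasts $v/a$ bids in expectation, and revenue is unbounded as $a\to0$.

The mistaken players in these models give the truth probability zero and never reconsider. Sections 5 and 9 of [4] leave open what happens when beliefs about other players' fees evolve during the auction.

We ask how large the profits can be made once players do reconsider. Our players share a prior, receive arbitrary private signals, and play an equilibrium. The true situation is an event of prior probability at least $\delta$, and we measure expected profit conditional on that event.

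Two bounds follow from known arguments. Write $V$ for the item's value less its initial price. Since players can abstain, the profit is at most $V(1/\delta-1)$. If everyone pays the same fee, a classical tail inequality improves this to $V\ln(1/\delta)$. Hidden fees leave an exponential gap between the two.

Section 3 proves a ceiling that interpolates between these bounds (Theorem 1). It depends on the size of the discount and the number of discounted rivals, but not on the total number of players. Section 4 attains the ceiling up to an additive constant, provided fees are positive and at least two discounted rivals are allowed (Theorem 2). For ascending prices, the construction also needs the divisibility assumption of [4].

In the extremal example, the true situation is that *nobody has a discount*. Each player merely thinks that the others might. Consider a \$100 prize, a \$1 fee, 50 players and $\delta=1\%$. With a single fee, no information structure yields a profit above \$461. If players suspect that others pay ten cents, the profit can reach \$2,242, and it cannot exceed \$2,263. Section 5 gives further consequences.

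### 1.1 Related Work

The basic model is due to Augenblick [1], Hinnosaar [6], and Platt, Price and Tappen [12]. Profits have been attributed to sunk costs [1], risk seeking [7, 12], and a flow of inexperienced bidders [15]. The closest work is [4], together with Nanney's thesis [11], which solves further asymmetric models. These analyze particular specifications of beliefs. We know of no earlier sharp bound for hidden fees over all information structures.

The observation that abstention makes the seller's prior expected profit nonpositive is standard; see, for example, [14]. With a single fee and a fixed price, the expected fees still to be paid never exceed $V$. The logarithmic bound then follows from the comparison with the exponential law used for "new better than used in expectation" lifetimes [2]. We claim no novelty for that case.

Optimizing over information structures follows Bergemann, Brooks and Morris [3], and Makris and Renou [10] for multistage games. We also borrow two ideas from single-agent dynamic persuasion: keeping an agent just willing to continue [5, 8], and combining his stopping constraints with a nondecreasing multiplier [8, 13]. Our upper bound requires a separate multiplier for each player, computable without knowing what anyone else has paid. The off-path punishment in our construction is the familiar alternating equilibrium of penny auctions; see [1].

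## 2 A Bayesian Pay-Per-Bid Model

Finitely many risk-neutral players compete for an item of value $v$. Its price after $q$ bids is $p+sq$. A *fixed-price* auction has $s=0$, and an *ascending-price* auction has $s>0$. Put
$$V=v-p>0,\qquad v_q=\max(V-sq,0).$$

In round $q=1,2,\dots$, each player other than the leader attempts to bid or passes. If all pass, the auction ends and the leader, if any, wins. Otherwise one attempting player $j_q$ is chosen uniformly at random, pays his fee $c_q$, and becomes the leader. The names $j_q$ are public. Fees and failed attempts are not.

Let $T$ be the number of bids and $C=\sum_q c_q$. Apart from fees, the winner gains an amount $U\in[0,v_T]$. A winner who values the item at $v$ gains $v_T$, as he may decline an overpriced item. If there is no winner, $U=0$. The *profit* is the players' total loss,
$$\Pi=C-U.$$
When the item is sold to a player who values it at $v$, this is revenue minus $v$.

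An *information structure* draws a state from a common prior and gives each player a private signal. The state determines valuations, fees, and which players are present. A player's fee may vary between his first bid, his second bid, and so on, and he knows his own schedule. He is *discounted* if any of his fees is below $b$.

**Assumption A.** All fees lie in $[a,b]$, where $0\le a\le b$ and $b>0$. In every state, each player has at most $k$ discounted rivals.

With $n$ players, taking $k=n-1$ makes the second condition vacuous. Write $d=k+1$ and $r=b/a$, with $1/r=0$ when $a=0$. Let $I(x)=\int_0^x e^{(x-y)/r+y/d}\,dy$, and define
$$G(x)=e^{x/r}+\Big(1-\frac1r\Big)I(x)=e^{x/d}+\Big(1-\frac1d\Big)I(x).\tag{1}$$
Evaluating the integral gives the expression in the abstract. We have $G(0)=1$ and
$$G'(x)=\frac{G(x)}r+\Big(1-\frac1r\Big)e^{x/d},\tag{2}$$
so on $[0,\infty)$ the function $G$ is convex and $G'\ge1$.

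To treat both auction formats together, define the increasing convex function
$$\xi(y)=\int_0^y\frac{dz}{V-sz/b},\qquad 0\le y<bV/s,$$
where $bV/s=\infty$ if $s=0$. Given $\delta\in(0,1)$, let $x^*=G^{-1}(1/\delta)$ and
$$\Pi^*=\xi^{-1}(x^*)=\begin{cases}Vx^* & \text{if } s=0,\\[1mm] \dfrac{bV}{s}\big(1-e^{-sx^*/b}\big)&\text{if } s>0.\end{cases}\tag{3}$$

## 3 A Ceiling on Profit

### 3.1 Motivation

When fees are public, everyone can see how much money has been spent, and large totals must be exponentially unlikely. When fees are hidden, each player can attribute a long auction to cheap bids by his rivals.

This explanation has limits. It does not apply to his own bids, it covers at most $k$ rivals, and even those rivals pay at least $a$. The following theorem accounts for all three limits.

**Theorem 1.** *Under Assumption A, in every Bayes–Nash equilibrium of every information structure, every event $\mathcal E$ with $\Pr(\mathcal E)\ge\delta$ satisfies*
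$$\mathbf E[\Pi\mid\mathcal E]\le\Pi^*.$$

### 3.2 Walking Away

The only deviation we need is to stop bidding. Since a player can abstain altogether, his expected fees are finite. In particular, $C<\infty$ almost surely.

**Lemma 1.** *Suppose that before round $q$, each player $i$ can compute a weight $w_i(q)\in[0,L]$, nondecreasing in $q$ along every play. Put $w_q=w_{j_q}(q)$, and read $w_TU$ as zero if there is no winner. In equilibrium,*
$$\mathbf E\Big[\sum_q w_qc_q\Big]\le\mathbf E[w_TU].$$

*Proof.* Fix $i$ and $\lambda\in[0,L)$. Let $i$ pass forever, starting from the first round in which he is not the leader and $w_i(q)>\lambda$. This removes exactly his bids of weight above $\lambda$, together with any prize won by such a bid. The deviation is unprofitable, so
$$\mathbf E\Big[\sum_{q:\,j_q=i}c_q\mathbf 1\{w_q>\lambda\}\Big]\le \mathbf E\big[U\,\mathbf 1\{i\text{ wins},\ w_T>\lambda\}\big].$$
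Integrate over $\lambda$ and sum over $i$. ∎

### 3.3 Weights for Hidden Fees

Fix a play of the auction. For accounting purposes, spread the payment for bid $q$ uniformly over the time interval $[q-1,q]$. This subsection concerns only bids with $v_q>0$. During such a bid, put
$$\alpha=b/v_q,\qquad u=c_q/v_q\in[\alpha/r,\alpha].$$

We maintain a common balance $P$, initially 1. Each player $i$ also has two balances $D_i$ and $\widehat D_i$, initially 0. The first will reflect his actual fees, and the second will treat him as paying $b$.

Let $R_i$ be the sum of the balances $\widehat D_j$ over $j\ne i$, *omitting the $k$ largest*. Set
$$\Phi_i=P+R_i+D_i,\qquad \widehat\Phi_i=P+R_i+\widehat D_i.$$
During a bid by player $i$, the other players' balances stay fixed, and
$$P'=\frac{\alpha}{r}P,\qquad D_i'=u\Phi_i-P',\qquad \widehat D_i'=\alpha\widehat\Phi_i-P'.$$

During this bid $R_i$ is constant. Thus $P$, $\Phi_i$ and $\widehat\Phi_i$ grow exponentially, at the respective rates $\alpha/r\le u\le\alpha$. By induction over bids, all balances are nondecreasing and $0\le D_i\le\widehat D_i$. Moreover, $D_i=\widehat D_i$ if $i$ is not discounted.

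The balances $P$ and $\widehat D_j$ depend only on the public history, so player $i$ can compute $\Phi_i$. He has at most $k$ discounted rivals, so $R_i\le\sum_{j\ne i}D_j$. Write $\Phi$ for the value of $\Phi_i$ belonging to the current bidder. Then, for every player $i$ and time $\tau$,
$$M(\tau):=1+\int_0^\tau u\Phi=P(\tau)+\sum_jD_j(\tau)\ \ge\ \Phi_i(\tau).\tag{4}$$

The next lemma is the main step. It bounds the growth of $M$ from below by the growth that occurs when $d$ full-fee players share the bidding evenly.

**Lemma 2.** *For every finite union $S$ of bounded time intervals,*
$$1+\int_S u\Phi\ \ge\ G\Big(\int_S u\Big).$$

*Proof.* We first reduce to $d$ players. Sort the balances $D_j$ in decreasing order, breaking ties in favor of the current bidder and padding with zeros if necessary. Let bins $1,\dots,k$ each hold one of the first $k$ balances, in order, and let bin $d$ hold the rest.

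The bin totals $B_1,\dots,B_d$ are continuous in time. Call the bidder's bin *active*. Only the active bin's total changes, and the active bin switches finitely often within a bid.

If bin $\ell$ is active and $i$ is the bidder, then
$$\Phi_i\ge P+B_\ell.\tag{5}$$
For $\ell\le k$ this holds because $B_\ell=D_i$. For $\ell=d$, the $k$ largest actual balances belong to rivals, so $\widehat D_j\ge D_j$ gives $R_i\ge B_d-D_i$.

Put $\tilde u=u\mathbf 1_S$, $x(\tau)=\int_0^\tau\tilde u$, and $X=\int_Su$. Since $\alpha\ge\tilde u$, we have $P\ge e^{x/r}$. Consequently,
$$(P+B_\ell)'\ \ge\ \begin{cases}\tilde u\,(P+B_\ell)&\text{if $\ell$ is active},\\ \tilde u\,e^{x/r}/r&\text{otherwise}.\end{cases}$$
Let $\psi_\ell$ solve the corresponding equalities, with $\psi_\ell(0)=1$. Then $P+B_\ell\ge\psi_\ell$. The function $\sum_\ell\psi_\ell-ke^{x/r}$ starts at 1 and has derivative $\tilde u\,\psi_{\rm active}$, which is at most $\tilde u\Phi$ by (5).

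The $\psi_\ell$ are constant wherever $x$ is constant, so we may use $x$ as the time variable. With $h_\ell=\psi_\ell-e^{x/r}$, we have shown that
$$1+\int_Su\Phi\ \ge\ e^{X/r}+\sum_\ell h_\ell(X).\tag{6}$$
Here $h_\ell(0)=0$. While $\ell$ is active, $h_\ell'=h_\ell+(1-1/r)e^{x/r}$, and otherwise $h_\ell'=0$.

It remains to minimize over schedules of active bins. Let $t_\ell(x)$ be the length of time in $[x,X]$ during which $\ell$ is active, and let $Y(x)=\sum_\ell(e^{t_\ell(x)}-1)$. Solving the linear equations and integrating by parts gives
$$\sum_\ell h_\ell(X)=\Big(1-\frac1r\Big)\int_0^Xe^{x/r}\big(-Y'(x)\big)dx=\Big(1-\frac1r\Big)\Big[Y(0)+\frac1r\int_0^Xe^{x/r}Y(x)\,dx\Big].$$
Since $\sum_\ell t_\ell(x)=X-x$, convexity gives $Y(x)\ge d\,(e^{(X-x)/d}-1)$. Substituting this bound and reversing the integration by parts yields
$$\sum_\ell h_\ell(X)\ge\Big(1-\frac1r\Big)\int_0^Xe^{x/r+(X-x)/d}\,dx=\Big(1-\frac1r\Big)I(X).$$
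The lemma follows from (1) and (6). ∎

### 3.4 Proof of Theorem 1

The function $H=G\circ\xi$ is convex, and $H(\Pi^*)=1/\delta$. Let $L=H'(\Pi^*)>0$. If player $i$'s next fee is $c$, give him the weight
$$w_i(q)=\min\Big\{L,\ \frac{\Phi_i(q-1)\,e^{c/v_q}}{v_q}\Big\},$$
with $w_i(q)=L$ when $v_q=0$.

These weights are nondecreasing, because $\Phi_i$ and $1/v_q$ are. Indeed, $c$ can change only when $i$ makes bid $q$, and in that case the numerator above equals $\Phi_i(q)$. Lemma 1 therefore shows that
$$Z=1+\sum_qw_qc_q-w_TU$$
satisfies $\mathbf E Z\le1$.

During a bid $q$ with $v_q>0$, put $\varphi=\Phi/v_q$. This is nondecreasing within the bid, and $w_q\ge\min(L,\varphi)$. We prove two bounds on $Z$ for every play with $C<\infty$.

*First, $Z\ge0$.* We may assume $U>0$, so that $T$ is finite and $v_T>0$. If $\varphi$ never exceeds $L$, then (4) gives
$$1+\sum_q w_qc_q\ge M(T)\ge\Phi_{j_T}(T)\ge w_Tv_T\ge w_TU.$$
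Otherwise, let $t$ be the first bid during which $\varphi$ exceeds $L$. Let $\tau$ be the first time in $[t-1,t]$ at which $\Phi_{j_t}(\tau)\ge Lv_t$. Then $\varphi\le L$ before $\tau$, so
$$1+\sum_q w_qc_q\ge M(\tau)\ge Lv_t\ge w_TU.$$

*Second, $Z\ge1/\delta+L(\Pi-\Pi^*)$.* Suppose $T$ is finite. Let $S$ be the set of times at which $v_q>0$ and $\varphi\le L$. Let $y$ be the amount paid during $S$, so that $y<bV/s$.

At any time in bid $q$, the amount $z$ paid so far within $S$ is at most $bq$. On $S$ we therefore have $v_q\le V-sz/b$, and hence $\int_Su\ge\xi(y)$. Payments outside $S$ have weight $L$. Lemma 2 and the tangent line to $H$ at $\Pi^*$ now give
$$1+\sum_qw_qc_q\ \ge\ H(y)+L(C-y)\ \ge\ \frac1\delta+L(C-\Pi^*).$$
For infinite $T$, apply this to finite prefixes and take a limit. Subtracting $w_TU\le LU$ proves the second bound.

Using the first bound outside $\mathcal E$ and the second on $\mathcal E$, we obtain
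$$1\ \ge\ \mathbf EZ\ \ge\ \Pr(\mathcal E)\Big(\frac1\delta+L\big(\mathbf E[\Pi\mid\mathcal E]-\Pi^*\big)\Big).$$
As $\Pr(\mathcal E)\ge\delta$, this forces $\mathbf E[\Pi\mid\mathcal E]\le\Pi^*$. ∎

## 4 Reaching the Ceiling

### 4.1 Motivation

Theorem 1 uses only a player's option to leave. An actual equilibrium must also prevent players from bidding too much. In particular, a discounted player would like to imitate a full-fee player, since odds that are fair at fee $b$ are favorable at fee $a$. We show that these extra constraints cost only a bounded number of bid fees.

Our players bid in rotation, and some discounted players have private deadlines at which they quit. A full-fee player keeps bidding because the next player may be about to quit. A player with a deadline keeps bidding until then for the same reason.

**Theorem 2.** *Let $k\ge2$ and $0<a<b$. If $s>0$, assume that $(V-a)/s$ and $(V-b)/s$ are integers. Let $m\ge1$ be an integer with $v_{m+1}>b$.*

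*There is a finite information structure with $k+1$ players, all valuing the item at $v$ and each paying a constant fee $a$ or $b$, that has a sequential equilibrium with the following property. The event $\mathcal E$ that everyone's fee is $b$ satisfies*
$$\mathbf E[\Pi\mid\mathcal E]=mb,\qquad \Pr(\mathcal E)\ \ge\ \frac{1-b/v_m}{G\big(-\sum_{q=1}^m\ln(1-b/v_q)\big)}.\tag{7}$$
*For fixed $k,a,b,s,\delta$ and all sufficiently large admissible $V$, one can choose $m$ so that $\Pr(\mathcal E)\ge\delta$ and $mb\ge\Pi^*-O(1)$. The implied constant does not depend on $V$.*

The divisibility condition is the one used in [4], applied to both fees. It ensures that, for $c\in\{a,b\}$,
$$v_q>c\quad\Longrightarrow\quad v_{q+1}\ge c.\tag{8}$$

### 4.2 States and Strategies

Number the $d=k+1\ge3$ players modulo $d$. Bid $q$ is *in turn* if it is made by player $[q]=q\bmod d$. A player's signal is his *type* $(c,\sigma)$, consisting of his fee and a deadline, possibly infinite.

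Each state has a *level* and a positive *mass*, and the prior is proportional to mass. We begin with two states of level $m+1$:

- State $\omega_b$ has mass 1, and every player has type $(b,\infty)$.
- State $\omega_a$ has mass $b/(v_m-b)$, and every player has type $(a,\infty)$.

We then work backward through $q=m,\dots,1$. Consider each type $(c,\sigma)$ that player $[q]$ has in some state of level above $q$. Let $N$ be the total mass of the states of level above $q$ in which he has that type. Add one state of level $q$, with mass
$$N\cdot\frac{c}{v_q-c}.\tag{9}$$
In this state, player $[q]$ has type $(c,\sigma)$, player $[q+1]$ has type $(a,q+1)$, and everyone else has type $(a,\infty)$.

Three facts follow by induction.

1. In a state of level $t\le m$, player $[t+1]$ has deadline $t+1$, and every other deadline is at least $t+2$.
2. Every finite deadline $\sigma$ lies in $\{2,\dots,m+1\}$ and belongs to player $[\sigma]$.
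3. In every state, each player has a rival whose fee is no greater than his own. This uses $d\ge3$.

The event $\mathcal E$ consists of the single state $\omega_b$.

As long as all bids have been in turn, everyone except $[q]$ passes in round $q$. Player $[q]$, of type $(c,\sigma)$, acts as follows.

- If $q\le m+1$, he attempts exactly when $q<\sigma$.
- If $q\ge m+2$, he attempts with probability $1-c/v_{q-1}$ when $v_{q-1}>c$, and otherwise passes.

After a first out-of-turn bid $q_0$, call a round $q\ge q_0$ *odd* or *even* according to the parity of $q-q_0$. In subsequent even rounds everyone passes. In odd rounds every non-leader with fee at most $v_q$ attempts.

### 4.3 Equilibrium Analysis

Choose any beliefs consistent with these strategies in the sense of [9]. Such beliefs exist by a diagonal argument, since there are countably many information sets and each is finite.

A non-leader's continuation payoff is the sum, over his future bids $q$, of $v_q\mathbf 1\{\text{bid }q\text{ wins}\}-c$. The prizes total at most $V$, so we may take expectations term by term. If $v_q<c$, passing forever is optimal under any belief, and by (8) it is what the strategy prescribes. Assume from now on that $v_q\ge c$.

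**Out-of-turn play.** Fix any state. Suppose a player bids in an even round $q$, possibly $q_0$ itself. If $v_q>c$, then Fact 3 and (8) show that he is outbid at once, and his next opportunity is again an even round. He can therefore win only with a bid whose prize is at most his fee. So bidding out of turn, or in a later even round, yields at most zero.

In an odd round, a player who is selected wins for certain and gains $v_q-c\ge0$. A player who is not selected can obtain at most zero. Attempting is therefore optimal.

**Beliefs during in-turn play.** Each player's information set can be reached without any deviation by his rivals. For type $(b,\infty)$, use state $\omega_b$. For type $(a,\infty)$, use $\omega_a$. For a finite deadline $\sigma$, use the state of level $\sigma-1$ in which all his rivals have type $(a,\infty)$.

His beliefs are thus given by Bayes' rule, even after his own deviations. Any failed attempts of his own multiply the likelihoods of all remaining states by the same factor.

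**In-turn bids.** Suppose player $i=[q]$, of type $(c,\sigma)$, makes bid $q$. There are three cases.

*Case 1: $q<\sigma$ and $q\le m$.* In a state of level $t<q$, player $[t+1]$ has deadline $t+1\le q<\sigma$. He is therefore a rival, and he would already have passed. The remaining states are exactly those of level at least $q$ in which $i$ has his type. The bid wins in just one of them, the state of level $q$. By (9), it wins with probability
$$\frac{Nc/(v_q-c)}{N+Nc/(v_q-c)}=\frac c{v_q}.$$

*Case 2: $q<\sigma$ and $q\ge m+1$.* Now $\sigma=\infty$, and only states of level $m+1$ remain. The player knows that the state is $\omega_c$. His successor also has fee $c$, and passes with probability $c/v_q$.

*Case 3: $q\ge\sigma$.* Here $c=a$. By Fact 1, the level is at most $\sigma-1$. At any lower level a rival would already have passed, so the level is exactly $\sigma-1$. Since $d\ge3$, the successor $[\sigma+1]$ is neither $[\sigma-1]$ nor $[\sigma]$, and so has type $(a,\infty)$. The bid wins with probability zero if $q\le m$, and with probability $a/v_q$ otherwise.

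Every in-turn bid thus has conditional expected payoff at most zero. The payoff is exactly zero whenever the strategy prescribes that bid with positive probability. Together with the analysis of out-of-turn bids, this shows that no continuation strategy earns more than zero, while the prescribed strategy earns zero. The strategies form a sequential equilibrium.

**Profit.** In state $\omega_b$, the first $m$ bids each cost $b$ and never win. Each later bid $q$ costs $b$ and wins with probability $b/v_q$. Hence $\mathbf E[\Pi\mid\mathcal E]=mb$. Appendix A computes $\Pr(\mathcal E)$ and chooses $m$, completing the proof of Theorem 2.

## 5 The Value of Hidden Discounts

### 5.1 Fixed-Price Auctions

Equation (1) is symmetric in $d$ and $r$: the ceiling treats the number of suspects and the size of the suspected discount alike. With $\mu=\min(d,r)$, it gives $e^{x/\mu}\le G(x)\le(1+x)e^{x/\mu}$. Therefore
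$$\Pi^*\le\min\Big(k+1,\frac ba\Big)\,V\ln\frac1\delta,$$
and the ratio of the two sides tends to 1 as $\delta\to0$.

If instead $\delta$ is fixed and $d,r\to\infty$, then $G(x)\to1+x$ and $\Pi^*\to V(1/\delta-1)$. So without limits on discounts, the bound obtained from abstention alone is best possible, even though players see every bid and may leave at any time.

Table 1 uses the default value and fee of [4]. The attained profits come from (7), with $k+1$ players.

| Discounted rivals $k$ | Lowest fee $a$ | Attained (Theorem 2) | Ceiling (Theorem 1) |
|---:|---:|---:|---:|
| 0 | \$1.00 | – | \$461 |
| 2 | \$0.50 | \$691 | \$698 |
| 2 | \$0.10 | \$991 | \$999 |
| 49 | \$0.50 | \$774 | \$781 |
| 49 | \$0.10 | \$2,242 | \$2,263 |

*Table 1: Conditional profit for $V=100$, $b=1$, $s=0$ and $\delta=0.01$. Ceilings are rounded up.*

The players need not be individually very mistaken. By (9), player $i$ in state $\omega_b$ initially gives that state probability $\prod_{q\le m,\,[q]=i}(1-b/v_q)$. In the fourth row this is at least $0.99^{16}>0.85$. Every player is 85% sure of the exact true state, and together they lose \$774 competing for \$100.

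Learning also changes the relative force of the asymmetries in [4]. There, 50 players who believe they number 30 generate a profit of about \$2,295. With Bayesian players and a single fee, Theorem 1 requires $\delta<e^{-22}$ for such a profit. Hidden ten-cent bids achieve nearly as much at $\delta=0.01$.

The model of [4] fixes the *total* number of discounted players. If that total is at most $k$, where $k\ge3$, then Theorem 1 applies with $d=k+1$ and Theorem 2 applies with $d=k$. Indexing $G$ by $d$, a change of variables in (1) gives $G_{k+1}((1+1/k)x)\ge G_k(x)$. For large $V$, the worst case in that model is thus determined to within a factor of $1+1/k+o(1)$.

### 5.2 Ascending-Price Auctions

By (3), the ascending-price ceiling is a concave function of the same quantity $x^*$, and it is at most $Vx^*$. Take $s=0.25$ with the other parameters of Table 1. Rounded up, the ceiling is \$274 without discounts, and \$344 with 50 players and half-price bids. Rising prices therefore limit the additional profit from hidden discounts.

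### 5.3 Free Bids and Shill Bidders

When $a=0$, we have $G(x)=1+d(e^{x/d}-1)$. In either auction format, Theorem 1 gives
$$\mathbf E[\Pi\mid\mathcal E]\le(k+1)\,V\ln\Big(1+\frac{1-\delta}{(k+1)\delta}\Big).$$
The unbounded growth as $a\to0$ in the model of [4] thus disappears once $\delta>0$ is fixed.

This bound also covers a shill with $k$ identities facing any number of full-fee players. Model each identity as a player with zero fee and zero gain from winning. Every shill policy is then a best response, so the bound holds for any distribution over policies that the real players' prior describes.

## 6 Conclusions and Future Work

Hidden discounts remain valuable to the auctioneer when players learn correctly. With positive fees and at least two discounted rivals, Theorems 1 and 2 determine their worst-case value up to an additive constant, subject to divisibility in the ascending-price case.

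The construction is an extremal example, and we do not offer it as a description of Swoopo's users. It relies on correlated signals and on turn-taking by indifferent players, and its profit averaged over the prior is zero. It would be interesting to know the ceiling when signals are independent or strategies must be symmetric. For $k=1$ we prove only the upper bound, because our construction needs a second discounted player to restrain the first. Finally, we have not treated the Swoop It Now option.

## A Computing the Probability of the Full-Fee State

For $q\le m$, put $\alpha_q=b/v_q$, $g_q=-\ln(1-\alpha_q)$ and $x_q=\sum_{t=q}^mg_t$. Set $x_{m+1}=0$. The sequence $g_q$ is nondecreasing.

Let $W_q$ be the total mass of states of level at least $q$. Then $\Pr(\mathcal E)=1/W_1$ and $W_{m+1}=e^{g_m}$. Let $F_q$ be the part of $W_q$ in which player $[q]$ has fee $b$. By (9),
$$\ln F_q=\sum_{q\le t\le m,\ [t]=[q]}g_t\ \le\ g_m+\frac{x_{q+1}}d.\tag{10}$$
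For the inequality, bound the last term by $g_m$, and each other term $g_t$ by the average of $g_{t+1},\dots,g_{t+d}$.

Again by (9), the states of level $q$ have total mass $\alpha_qF_q+(\alpha_q/r)(W_q-F_q)$. Hence
$$\Big(1-\frac{\alpha_q}r\Big)W_q=W_{q+1}+\Big(1-\frac1r\Big)\alpha_qF_q.\tag{11}$$

We show by backward induction that $W_q\le e^{g_m}G(x_q)$. Equality holds at $q=m+1$. Bernoulli's inequality gives $(1-\alpha_q/r)^{-1}\le e^{g_q/r}$, so (10), (11) and the induction hypothesis imply
$$W_q\le e^{g_m}e^{g_q/r}\Big[G(x_{q+1})+\Big(1-\frac1r\Big)\alpha_qe^{x_{q+1}/d}\Big].$$
On the other hand, integrating (2) gives
$$G(x_q)=e^{g_q/r}\Big[G(x_{q+1})+\Big(1-\frac1r\Big)e^{x_{q+1}/d}\int_0^{g_q}e^{y/d-y/r}\,dy\Big].$$
The last integral is at least $\int_0^{g_q}e^{-y}dy=\alpha_q$. This completes the induction, and the case $q=1$ proves (7).

Finally, fix $k,a,b,s,\delta$, and take $m=\lfloor\Pi^*/b\rfloor-K-1$ for a constant integer $K\ge0$. For $q\le m+1$ we have $v_q\ge Ve^{-sx^*/b}$. Thus $m\ge1$ and $v_{m+1}>b$ for large $V$. Also $\alpha_q=O(1/V)$, $g_q=\alpha_q+O(1/V^2)$ and $m=O(V)$, with constants independent of $K$.

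Since $\alpha_q\le\xi((q+1)b)-\xi(qb)$ and $\xi'\ge1/V$,
$$x_1\le\xi\big((m+1)b\big)+O(1/V)\le x^*-\frac{Kb}V+O(1/V).$$
For a sufficiently large constant $K$, this is at most $x^*-\alpha_m/\delta$. As $G'\ge1$, we obtain $G(x_1)\le(1-\alpha_m)/\delta$. By (7), $\Pr(\mathcal E)\ge\delta$, while $mb\ge\Pi^*-(K+2)b$. ∎
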